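# The size of reduced order models for advection diffusion problems with localized optimization variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate how many basis functions are needed to reduce an optimization problem governed by a linear time dependent advection diffusion equation when the optimization variables are confined to a ball of radius $\rho$. The domain has volume at most one in $\mathbb R^d$, $d\ge2$, the boundary conditions are of Dirichlet type, and the velocity is steady, bounded and divergence free. For Péclet number $\mathrm{Pe}$ and $1/\mathrm{Pe}\le\rho\le1$, the problem outside the ball of radius $3\rho$ can be reduced to dimension
$$C\,\mathrm{Pe}^{d/2}\rho^{\,d(d-1)/(2d+2)}\log^{d+1}(\mathrm{Pe}/\varepsilon)$$
with state error $O(\varepsilon)$, uniformly over uniformly bounded and coercive designs. For linear spaces that reproduce the exterior state, this is optimal up to the logarithm in the worst case over velocities. Optimality holds in every domain, for a small interior ball, large $\rho\,\mathrm{Pe}$ and $\varepsilon\le c\,\mathrm{Pe}^{-(d+2)/2}$. For systems with $k$ inputs and outputs we obtain matching worst case bounds for the Hankel singular values $\sigma_n$ in the range $k\le n\le(k\,\mathrm{Pe}^2)^{d/(d+2)}$. Their algebraic decay ends at $n\asymp(k\,\mathrm{Pe})^{d/(d+1)}$.

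**Keywords** Model reduction · Domain decomposition · Optimal control · Hankel singular values · Péclet number

## 1 Introduction

We study the size of reduced order models for optimization problems in which the controls or design variables act on a small part of the domain of an advection diffusion equation. Antil, Heinkenschloss, Hoppe and Sorensen [1] proposed to keep this part and to compress the rest by balanced truncation. They bound the error in the optimal solution by the discarded Hankel singular values, and they expect large savings when the retained part and its interface are small. Their bound does not say how many states must be kept. We determine how the necessary dimension depends on the size of the localized region and on the strength of advection.

The decay of Gramian eigenvalues and Hankel singular values is analyzed in [2,4,5,16] for matrices and in [6,15] for operators. The quantitative estimates mostly use the spectrum, the numerical range or a sector of analyticity. For advection diffusion, the numerical range can come within $O(1/\mathrm{Pe})$ of the imaginary axis at frequencies of order one. With $k$ inputs, estimates based on it guarantee exponential decay only from $n\approx k\,\mathrm{Pe}$ on. Slow decay for pure transport is discussed in [9,14], and widths for stationary singularly perturbed problems in [13].

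Optimal local approximation spaces are constructed in [3] for elliptic problems and in [17] for parabolic problems. Hauck, Ma and Peterseim [8] recently proved the rate $\exp(-cn^{1/(d-1)})$ for stationary diffusion with rough coefficients. To our knowledge, the sharp dependence on the Péclet number was not known for time dependent problems with general velocities.

We consider
$$\partial_ty-\nu\nabla\cdot(K\nabla y)+V\cdot\nabla y=f\quad\text{in }\Omega\times(0,\infty),\tag{1}$$
with zero Dirichlet and initial data. The set $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and open. The coefficients are measurable and independent of time, $K$ is symmetric, and
$$|\Omega|\le1,\qquad I\le K\le K_{\max}I,\qquad \nabla\cdot V=0,\qquad |V|\le1,\qquad \mathrm{Pe}:=1/\nu\ge1.\tag{2}$$
The optimization variables may change the equation and the source inside the ball $B_\rho$ of radius $\rho$ about the origin, where $\nu\le\rho\le1$.

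Our main result is that the worst case dimension of a reduced space for the exterior state is, up to logarithms,
$$n_*=\mathrm{Pe}^{d/2}\,\rho^{\frac{d(d-1)}{2(d+1)}}.\tag{3}$$
This is $\mathrm{Pe}\,\rho^{1/3}$ for $d=2$ and $\mathrm{Pe}^{3/2}\rho^{3/4}$ for $d=3$. The upper bound (Theorem 2) holds for all coefficients satisfying (2). The lower bound (Theorem 4) holds in every domain containing the origin, for a suitable velocity, small $\rho$, large $\rho\,\mathrm{Pe}$, and tolerances below $c\,\mathrm{Pe}^{-(d+2)/2}$.

For $k$ normalized inputs and outputs, the worst case Hankel singular values have the form
$$\mathrm{Pe}\;n^{-1-2/d}\exp\Big(-c\,\frac{n^{1+1/d}}{k\,\mathrm{Pe}}\Big),\qquad k\le n\le(k\,\mathrm{Pe}^2)^{d/(d+2)}.\tag{4}$$
The upper and lower bounds (Theorems 1 and 3) differ only by a constant factor and by the value of $c$.

The exponents come from balancing two counts. Up to logarithms, the response to inputs of age less than $T$ occupies $k\sqrt{\mathrm{Pe}\,T}$ dimensions. Everything older occupies $(\mathrm{Pe}/T)^{d/2}$ dimensions, whatever the inputs are. The best $T$ gives $(k\,\mathrm{Pe})^{d/(d+1)}$. This balance resembles Schroeder's crossover between separate and overlapping resonances in room acoustics [18]. We then show that a ball of radius $\rho$ acts like $(\rho\,\mathrm{Pe})^{(d-1)/2}$ inputs, which gives (3).

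Two ingredients are borrowed. One is the volume contraction argument from the theory of attractors [19]. The other is the determinant argument on spheres of Li and Wang [11], which we adapt to advection.

Section 2 recalls balanced truncation and collects semigroup estimates. Section 3 treats the simpler case of finitely many inputs, and Sect. 4 the optimization problem. Section 5 gives the two examples that prove the lower bounds.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and for operator norms, and $s_j$ for singular values. The space $X=H^1_0(\Omega)$ carries the norm $\|\nabla\cdot\|$. Its elements are extended by zero, and spaces are complexified where needed. Unless stated otherwise, $c,C>0$ depend only on $d$ and $K_{\max}$.

## 2 Balanced truncation and the advection diffusion semigroup

Let $A$ be the operator associated with
$$a(y,v)=\int_\Omega\nu K\nabla y\cdot\nabla\bar v+(V\cdot\nabla y)\bar v.$$
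By (2),
$$\operatorname{Re}a(v,v)\ge\nu\|\nabla v\|^2,\qquad|\operatorname{Im}a(v,v)|\le\|\nabla v\|\,\|v\|.\tag{5}$$
Consider the system
$$y'+Ay=\mathcal Bu,\qquad z=\mathcal Cy,\qquad y(0)=0,\tag{6}$$
with bounded operators $\mathcal B:\mathbb R^k\to L^2(\Omega)$ and $\mathcal C:L^2(\Omega)\to\mathbb R^{k'}$. Its Gramians are
$$\mathcal P=\int_0^\infty e^{-tA}\mathcal B\mathcal B^*e^{-tA^*}dt,\qquad\mathcal Q=\int_0^\infty e^{-tA^*}\mathcal C^*\mathcal Ce^{-tA}dt.$$
The Hankel operator on $L^2(0,\infty)$ has the kernel $\mathcal Ce^{-(t+t')A}\mathcal B$ and the singular values $\sigma_j=s_j(\mathcal Q^{1/2}\mathcal P^{1/2})$.

We measure the error of a reduced model in the $L^2(0,\infty)$ operator norm of the map $u\mapsto z$. Every stable linear model of order $n$ has error at least $\sigma_{n+1}$, because its Hankel operator has rank at most $n$. If $\sum\sigma_j<\infty$, balanced truncation gives a stable model of order at most $n$ with error at most $2\sum_{j>n}\sigma_j$ [7].

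Let $\mu_1\le\mu_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$, and let $\Pi_m$ be the orthogonal projection onto the first $m$ eigenfunctions. Since $|\Omega|\le1$, the Li–Yau inequality [12] gives $\sum_{j\le m}\mu_j\ge c_dm^{1+2/d}$. We set
$$\gamma_m=c_d\,\nu\,m^{2/d}.$$

**Lemma 1** *For $t>0$, $\operatorname{Re}z>0$, $m\ge1$ and $g\in L^2(\Omega)$,*
$$s_m(e^{-tA})\le e^{-\gamma_mt},\tag{7}$$
$$\|e^{-zA}\|\le\exp\frac{(\operatorname{Im}z)^2}{4\nu\operatorname{Re}z},\tag{8}$$
$$\int_0^\infty\|(I-\Pi_m)e^{-tA}g\|^2dt\le\frac{\|g\|^2}{2\gamma_m}.\tag{9}$$

*Proof* Let $G(t)$ be the Gram determinant of $m$ solutions of $y'+Ay=0$. While $G>0$, let $w_1,\dots,w_m$ be an orthonormal basis of their span. By (5) and Ky Fan's principle,
$$(\log G)'=-2\sum_i\operatorname{Re}a(w_i,w_i)\le-2\nu\sum_{j\le m}\mu_j\le-2m\gamma_m.$$
Starting from the leading right singular vectors of $e^{-tA}$, we obtain $\prod_{j\le m}s_j(e^{-tA})\le e^{-m\gamma_mt}$. This implies (7).

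By (5), the numerical range of $A$ lies in a parabola, so the semigroup is holomorphic in the right half plane. For $\|v\|=1$,
$$\operatorname{Re}\big(z\,a(v,v)\big)\ge\nu\operatorname{Re}z\,\|\nabla v\|^2-|\operatorname{Im}z|\,\|\nabla v\|\ge-\frac{(\operatorname{Im}z)^2}{4\nu\operatorname{Re}z}.$$
Differentiating $\|e^{-rzA}g\|^2$ for $0<r<1$ gives (8).

Finally, $2\nu\int_0^\infty\|\nabla e^{-tA}g\|^2dt\le\|g\|^2$ and $\nu\mu_{m+1}\ge\gamma_m$ give (9). □

## 3 Model reduction with finitely many inputs

We first apply Lemma 1 to (6). Define
$$E_n=\min\Big\{\frac{n^{1+1/d}}{k\,\mathrm{Pe}},\ \sqrt{\frac nk}\Big\}.$$

**Theorem 1** *Let (2) hold. For all $n\ge1$,*
$$\sum_{j>n}\lambda_j(\mathcal P)\le C\,\mathrm{Pe}\;n^{-2/d}e^{-cE_n}\|\mathcal B\|_{HS}^2,\tag{10}$$
$$\sigma_n\le C\,\mathrm{Pe}\;n^{-1-2/d}e^{-cE_n}\|\mathcal B\|_{HS}\|\mathcal C\|_{HS},\tag{11}$$
*where the eigenvalues are in decreasing order and $HS$ denotes the Hilbert–Schmidt norm.*

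*Proof* Let $b_1,\dots,b_k$ be the columns of $\mathcal B$ and put $y_i(t)=e^{-tA}b_i$. For every subspace $Z$ of dimension at most $n$,
$$\sum_{j>n}\lambda_j(\mathcal P)\le\sum_i\int_0^\infty\operatorname{dist}(y_i(t),Z)^2dt.\tag{12}$$
Fix $m\ge1$ and $L\ge1$, and set $t_0=e^{-2L}/\gamma_m$ and $T=L/\gamma_m$. The interval $(0,t_0)$ contributes at most $t_0\|\mathcal B\|_{HS}^2$ to (12).

On the complex disc about $t>0$ with radius $r(t)=\min\{t/2,\sqrt{\nu Lt}\}$, estimate (8) gives $\|y_i(z)\|\le e^{L/2}\|b_i\|$. Hence the Taylor polynomial with $\lceil3L\rceil$ terms approximates $y_i$ on $[t,t+r(t)/2]$ within $2e^{-L}\|b_i\|$.

Cover $[t_0,T]$ by consecutive intervals of this form. Each step either multiplies $t$ by $5/4$ or increases $\sqrt t$ by at least $\sqrt{\nu L}/5$. The number of intervals is therefore at most
$$C\Big(1+\log\frac T{t_0}+\sqrt{\frac T{\nu L}}\Big)\le C\big(L+\mathrm{Pe}\,m^{-1/d}\big).$$
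Put all Taylor coefficients into $Z$. Then $[t_0,T]$ contributes at most $4Te^{-2L}\|\mathcal B\|_{HS}^2$.

Next add to $Z$ the range of $e^{-TA}\Pi_m$ and the first $m$ left singular vectors of $e^{-TA}$. By (7),
$$\operatorname{dist}(y_i(t),Z)\le e^{-L}\|(I-\Pi_m)y_i(t-T)\|,\qquad t\ge T.$$
With (9), the right hand side of (12) is at most $Ce^{-L}\|\mathcal B\|_{HS}^2/\gamma_m$. Moreover,
$$\dim Z\le2m+Ck\big(L^2+L\,\mathrm{Pe}\,m^{-1/d}\big).$$
Choose $m=\lfloor n/4\rfloor$ and $L=cE_n$, with $c$ so small that $\dim Z\le n$. This proves (10) when $n\ge4$ and $L\ge1$. In the other cases $E_n$ is bounded, and (10) follows from (9) with $Z=\operatorname{ran}\Pi_n$.

Dividing (10) by $n$ bounds $\lambda_{2n}(\mathcal P)$. In the same way, (9) for $A^*$ gives
$$\lambda_{2n}(\mathcal Q)\le C\,\mathrm{Pe}\,n^{-1-2/d}\|\mathcal C\|_{HS}^2.$$
Now (11) follows from $\sigma_{4n}^2\le\lambda_{2n}(\mathcal P)\lambda_{2n}(\mathcal Q)$ and monotonicity. The first three indices are covered by the energy estimates $\operatorname{tr}\mathcal P\le C\,\mathrm{Pe}\|\mathcal B\|_{HS}^2$ and $\operatorname{tr}\mathcal Q\le C\,\mathrm{Pe}\|\mathcal C\|_{HS}^2$. □

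Summing (11) gives the following bound on the order.

**Corollary 1** *Let (2) hold and let $\|\mathcal B\|_{HS},\|\mathcal C\|_{HS}\le1$. For $0<\varepsilon\le1/e$ and $L=\log(\mathrm{Pe}/\varepsilon)$, balanced truncation reaches the error $\varepsilon$ with order at most*
$$C\big[(k\,\mathrm{Pe}\,L)^{d/(d+1)}+kL^2\big].\tag{13}$$

*Remark 1* The proofs use only (5) and the lower bound for the $\mu_j$. Both remain valid when $X$ is replaced by a subspace. Hence Theorem 1 and Corollary 1 hold for every conforming Galerkin discretization with the consistent mass matrix, with constants independent of the mesh.

## 4 The optimization problem

In [1] every interface node is an input of the reduced subsystem, so $k$ grows under mesh refinement. We now work with the differential equation and show that the effective number of inputs is finite.

For $\theta$ in an admissible set $\Theta$, let $y_\theta$ solve
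$$\langle m_\theta\,\partial_ty,v\rangle+a_\theta(y,v)=\langle f_\theta(t),v\rangle\quad\text{for all }v\in X,\qquad y(0)=0.\tag{14}$$
Here $f_\theta\in L^2(0,\infty;X')$. The measurable density $m_\theta$ and the real bilinear form $a_\theta$ are independent of time. For some $\Lambda\ge1$ we assume
$$\Lambda^{-1}\le m_\theta\le\Lambda,\qquad|a_\theta(y,v)|\le\Lambda\|\nabla y\|\|\nabla v\|,\qquad a_\theta(v,v)\ge\Lambda^{-1}\nu\|\nabla v\|^2.\tag{15}$$
Localization means that $m_\theta=1$ outside $B_\rho$ and
$$a_\theta(y,v)=a(y,v),\quad\langle f_\theta(t),v\rangle=0\qquad\text{whenever }v=0\text{ on }B_\rho.\tag{16}$$
Subject to (15), this covers distributed controls and coefficients in $B_\rho$. It also covers shape changes that are pulled back by maps equal to the identity outside $B_\rho$. The problem is
$$\text{minimize }J(\theta)=\mathcal J(y_\theta,\theta)\quad\text{over }\theta\in\Theta.\tag{17}$$
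The objective may depend on the state in all of $\Omega$, on a finite or infinite time interval.

### 4.1 Domain decomposition

We retain all degrees of freedom in $B_{3\rho}$ and use the space
$$\widehat X=\{v\in X:\ v=0\text{ outside }B_{3\rho}\}+Z,\tag{18}$$
where $Z\subset X$ is finite dimensional and independent of $\theta$. The reduced state $\widehat y_\theta$ is the Galerkin solution of (14) in $\widehat X$. The reduced objective is $\widehat J(\theta)=\mathcal J(\widehat y_\theta,\theta)$.

By (16), the temporal Fourier transform of every state belongs, at almost every frequency $\omega$, to
$$\mathcal H_\omega=\{y\in X:\ i\omega(y,v)+a(y,v)=0\text{ for all }v\in X\text{ that vanish on }B_\rho\}.$$
The next lemma counts the directions in $\mathcal H_\omega$ that are visible outside $B_{2\rho}$. For bounded $\rho\,\mathrm{Pe}$ it has the same rate as [8].

**Lemma 2** *For every $\omega\in\mathbb R$ and $L\ge1$ there is a subspace $Z_\omega\subset\mathcal H_\omega$ with*
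$$\dim Z_\omega\le C\big(L+\sqrt{\rho\,\mathrm{Pe}\,L}\big)^{d-1}$$
*such that all $y\in\mathcal H_\omega$ satisfy*
$$\min_{z\in Z_\omega}\|\nabla(y-z)\|_{L^2(|x|>2\rho)}\le Ce^{-L}\|\nabla y\|.$$

*Proof* Let $S_r=\partial B_r$ and define the Hermitian forms
$$D_r(y)=\int_{|x|>r}K\nabla y\cdot\nabla\bar y,\qquad F_r(y)=\int_{S_r}K\nabla y\cdot\nabla\bar y=-\frac d{dr}D_r(y).$$
Test the equation for $y\in\mathcal H_\omega$ with $\eta(|x|)y$, where the Lipschitz function $\eta$ rises linearly from zero to one on $[r,r+h]$, $r>\rho$. Take real parts, use $\nabla\cdot V=0$, and let $h\to0$. The frequency drops out, and for almost every $r>\rho$,
$$D_r(y)\le C\|y\|_{L^2(S_r)}F_r(y)^{1/2}+\tfrac12\mathrm{Pe}\,\|y\|_{L^2(S_r)}^2.\tag{19}$$
On a finite dimensional subspace, the exceptional null set can be chosen independently of $y$.

The spherical harmonics of degree less than $\ell$ span a space of dimension $N\le C\ell^{d-1}$. If $y|_{S_r}$ is orthogonal to them, then $\|y\|_{L^2(S_r)}^2\le(r/\ell)^2F_r(y)$. Take $\ell=\lceil C'(L+\sqrt{\rho\,\mathrm{Pe}\,L})\rceil$ with $C'$ large. For such $y$ and $\rho<r<2\rho$, (19) yields
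$$D_r(y)\le C\Big(\frac\rho\ell+\frac{\mathrm{Pe}\,\rho^2}{\ell^2}\Big)F_r(y)\le\frac\rho{4L}F_r(y).\tag{20}$$

We claim that every $2N$-dimensional subspace of $\mathcal H_\omega$ contains some $y\ne0$ with $D_{2\rho}(y)\le e^{-2L}D_0(y)$. This is clear if $D_{2\rho}$ is singular on the subspace. Otherwise represent the forms by matrices in a fixed basis. Since (20) holds on a subspace of codimension at most $N$, at least $N$ eigenvalues of $D_r^{-1}F_r$ are at least $4L/\rho$. The others are nonnegative. Hence
$$-\frac d{dr}\log\det D_r=\operatorname{tr}(D_r^{-1}F_r)\ge\frac{4LN}\rho.$$
Integration gives $\det D_{2\rho}\le e^{-4LN}\det D_\rho$. The smallest eigenvalue of $D_\rho^{-1}D_{2\rho}$ is thus at most $e^{-2L}$. Since $D_\rho\le D_0$, the claim follows.

On the Hilbert space $(\mathcal H_\omega,D_0)$, the form $D_{2\rho}$ defines a bounded self-adjoint operator. Let $Z_\omega$ be its spectral subspace for $(e^{-2L},\infty)$. By the claim, $\dim Z_\omega<2N$. Orthogonal projection onto $Z_\omega$ gives the estimate. □

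### 4.2 Model reduction of the fixed subdomain problem

The space $Z_\omega$ depends on the frequency. We next show that few frequencies suffice once a space of long lived states has been added. Let $R(s)=(s+A)^{-1}$. By (5), $\|R(i\omega)\|_{X'\to X}\le\mathrm{Pe}$.

**Lemma 3** *Let $m\ge1$ and $L\ge1+\log\mathrm{Pe}$. There are a subspace $Y\subset X$ with $\dim Y\le m$ and at most $C(L^2+L\,\mathrm{Pe}\,m^{-1/d})$ real frequencies $\omega_j$ with the following property. For every $|\omega|\le e^L$ there are coefficients $c_j$ with $\sum|c_j|\le CL$ and*
$$\operatorname{dist}_X\Big(R(i\omega)f-\sum_jc_jR(i\omega_j)f,\ Y\Big)\le e^{-L}\|f\|_{X'}\qquad\text{for all }f\in X'.$$

*Proof* We use piecewise interpolation at $q$ Chebyshev nodes, whose Lebesgue constant is at most $Cq$. Suppose an operator valued function is holomorphic and bounded by $M$ on the disc of radius $4h$ about the midpoint of a segment of length $h$. Comparison with its Taylor polynomial bounds the interpolation error on the segment by $CqM8^{-q}$.

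With $R_0=R(0)$, the resolvent identity gives
$$R(s)=R_0-sR_0^2+s^2R_0R(s)R_0.\tag{21}$$
This converts bounds on $L^2(\Omega)$ into bounds from $X'$ to $X$. Put $\omega_0=\min\{m^{1/d},e^L\}$.

*Frequencies $\omega_0\le|\omega|\le e^L$.* For $y=R(i\omega)g$ with $g\in L^2(\Omega)$, (5) implies
$$\nu\|\nabla y\|^2\le\|g\|\|y\|,\qquad|\omega|\|y\|\le\|g\|+\|\nabla y\|.$$
Therefore $\|R(i\omega)\|_{L^2\to L^2}\le3/\beta(\omega)$, where $\beta(\omega)=\min\{|\omega|,\nu\omega^2\}$. By a Neumann series and (21), $R$ is holomorphic on the disc of radius $\beta(\omega)/6$ about $i\omega$, with $X'\to X$ norm at most $e^{CL}$.

Use segments of length at most $\beta/24$, with $\beta$ evaluated at the endpoint nearer to zero. If this frequency range is not a pair of points, it is covered by at most
$$C\Big(1+\int_{\omega_0}^{e^L}\frac{d\omega}{\beta(\omega)}\Big)\le C\big(L+\mathrm{Pe}\,m^{-1/d}\big)$$
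such segments. On each, $q\le CL$ nodes give the required accuracy.

*Frequencies $|\omega|\le\omega_0$.* Let $L'=C_1L$ and $T=L'/\gamma_m$. Let $G(s)$ be the right hand side of (21) with the inner factor $R(s)$ replaced by $\int_0^Te^{-st}e^{-tA}dt$. Then $G$ is entire, and on the imaginary axis
$$R(s)-G(s)=s^2e^{-sT}R_0\,e^{-TA}R(s)R_0.\tag{22}$$
Let $Y$ be spanned by the images under $R_0$ of the first $m$ left singular vectors of $e^{-TA}$. By (7), for imaginary $s$ with $|s|\le\omega_0$, the operator (22) maps the unit ball of $X'$ to within $e^{CL-L'}$ of $Y$. Here $C$ does not depend on $C_1$.

Divide $[-\omega_0,\omega_0]$ into at most $C(1+\mathrm{Pe}\,m^{-1/d})$ segments of length at most $\min\{\gamma_m,\omega_0\}$. On the associated discs, $\operatorname{Re}s\ge-4\gamma_m$ and $|s|\le5e^L$. Thus $\|G(s)\|_{X'\to X}\le L'e^{CL+4L'}$. With $q\le CL'$ nodes per segment, $G$ is interpolated within $e^{-L}/2$.

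Modulo $Y$, the term (22) and its interpolant contribute at most $CL'e^{CL-L'}$. This is at most $e^{-L}/2$ if $C_1$ is large. □

We combine the two lemmas in the norm $\|v\|_\omega^2=\|\nabla v\|^2+|\omega|\|v\|^2$.

**Lemma 4** *Let $\nu\le\rho\le1$ and $0<\varepsilon\le1/e$, and put*
$$L=\log(\mathrm{Pe}/\varepsilon),\qquad k_\rho=\big(L+\sqrt{\rho\,\mathrm{Pe}\,L}\big)^{d-1}.$$
*There is a real subspace $Z\subset X$ with*
$$\dim Z\le C\big[(k_\rho\,\mathrm{Pe}\,L)^{d/(d+1)}+k_\rho L^2\big]\le C\,n_*L^{d+1}\tag{23}$$
*such that $\inf_{v\in\widehat X}\|y-v\|_\omega\le\varepsilon\|y\|_\omega$ for all $\omega\in\mathbb R$ and $y\in\mathcal H_\omega$.*

*Proof* Choose $0\le\chi\le1$ with $\chi=0$ on $B_{2\rho}$, $\chi=1$ outside $B_{3\rho}$, and $|\nabla\chi|\le1/\rho\le\mathrm{Pe}$. Test the equation for $y$ with $\chi^2y$. The real and imaginary parts give
$$\nu\|\chi\nabla y\|^2+|\omega|\|\chi y\|^2\le C\|\chi\nabla y\|\|y\|.$$
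Consequently
$$\|\chi y\|_\omega\le C\,\mathrm{Pe}\,\|y\|\le C\,\mathrm{Pe}\,|\omega|^{-1/2}\|y\|_\omega.$$
For $|\omega|\ge S:=(C\,\mathrm{Pe}/\varepsilon)^2$ we can therefore take $v=(1-\chi)y$.

For the remaining frequencies, apply Lemmas 2 and 3 with $L_1=C_2L\ge\log S$ in place of $L$ and with $m=\lceil(k_\rho\,\mathrm{Pe}\,L)^{d/(d+1)}\rceil$. Let $Z$ be spanned by the real and imaginary parts of $Y+\sum_jZ_{\omega_j}$. Then
$$\dim Z\le2m+Ck_\rho\big(L^2+L\,\mathrm{Pe}\,m^{-1/d}\big),$$
which gives the first inequality in (23). For the second, put $k_0=(\rho\,\mathrm{Pe})^{(d-1)/2}$ and note that
$$k_\rho\le Ck_0L^{d-1},\qquad k_0\le(k_0\,\mathrm{Pe})^{d/(d+1)}=n_*.$$

Let $|\omega|\le S$, $y\in\mathcal H_\omega$ and $f=(i\omega+A)y$. Then $\|f\|_{X'}\le CS\|\nabla y\|$, and $f$ annihilates all functions that vanish on $B_\rho$. Hence $R(i\omega_j)f\in\mathcal H_{\omega_j}$. By Lemmas 2 and 3 there is $z$ in the complexification of $Z$ such that $w=y-z$ satisfies
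$$\|\nabla w\|_{L^2(|x|>2\rho)}\le CL_1\,\mathrm{Pe}\,S\,e^{-L_1}\|\nabla y\|.\tag{24}$$

We also have $\|w\|_{L^2(|x|>2\rho)}\le C\|\nabla w\|_{L^2(|x|>2\rho)}$. Indeed, $w$ can be extended from the shell $2\rho<|x|<3\rho$ into $B_{2\rho}$ with a scale invariant bound for the Dirichlet integral. The resulting function vanishes outside a set of measure at most $1+|B_2|$, so the Poincaré inequality applies.

The function $v=z+(1-\chi)w$ belongs to $\widehat X$, and
$$\|y-v\|_\omega=\|\chi w\|_\omega\le C(\mathrm{Pe}+\sqrt S)\|\nabla w\|_{L^2(|x|>2\rho)}.$$
By (24), this is at most $\varepsilon\|y\|_\omega$ if $C_2$ is large. □

### 4.3 Error analysis

**Theorem 2** *Let (2) hold, $\nu\le\rho\le1$ and $0<\varepsilon\le1/e$. There is a subspace $Z\subset X$, independent of the designs and the objective, with*
$$\dim Z\le C\,\mathrm{Pe}^{d/2}\rho^{\frac{d(d-1)}{2(d+1)}}\log^{d+1}(\mathrm{Pe}/\varepsilon)$$
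*and the following property. For every problem (14) that satisfies (15) and (16),*
$$\|y_\theta-\widehat y_\theta\|_{L^2(0,\infty;X)}\le C_\Lambda\,\varepsilon\,\|f_\theta\|_{L^2(0,\infty;X')},\tag{25}$$
*where $C_\Lambda$ depends only on $\Lambda$.*

*Proof* Take $Z$ from Lemma 4 with tolerance $\varepsilon\nu^2$. This increases $L$ by at most a factor of three.

By (15), the full and reduced problems are well posed in $L^2(0,\infty;X)$. Extend data and solutions by zero to negative times. Their Fourier transforms satisfy variational problems on $X$ and $\widehat X$ with the form
$$b_\omega(y,v)=i\omega(m_\theta y,v)+a_\theta(y,v).$$
The real part gives $\|\nabla v\|^2\le\Lambda\,\mathrm{Pe}\,|b_\omega(v,v)|$, and the imaginary part then bounds $|\omega|\|v\|^2$. Thus
$$|b_\omega(v,v)|\ge c_\Lambda\nu\|v\|_\omega^2,\qquad|b_\omega(y,v)|\le C_\Lambda\|y\|_\omega\|v\|_\omega.$$
Since $y_\theta(\omega)\in\mathcal H_\omega$, Céa's lemma and Lemma 4 give
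$$\|y_\theta(\omega)-\widehat y_\theta(\omega)\|_\omega\le C_\Lambda\varepsilon\nu\|y_\theta(\omega)\|_\omega\le C_\Lambda\varepsilon\|f_\theta(\omega)\|_{X'}.$$
Plancherel's theorem yields (25). □

**Corollary 2** *In the setting of Theorem 2, let $\|f_\theta\|_{L^2(0,\infty;X')}\le F$. Let $\mathcal J(\cdot,\theta)$ be Lipschitz with constant $M$, uniformly in $\theta$, on a ball of $L^2(0,\infty;X)$ that contains all full and reduced states. If $\theta_*$ and $\widehat\theta_*$ minimize $J$ and $\widehat J$, then*
$$0\le J(\widehat\theta_*)-J(\theta_*)\le2C_\Lambda MF\varepsilon.$$
*If also $J(\theta)-J(\theta_*)\ge\kappa\|\theta-\theta_*\|^2$ on $\Theta$ for some norm and some $\kappa>0$, then*
$$\|\widehat\theta_*-\theta_*\|^2\le2C_\Lambda MF\varepsilon/\kappa.$$

*Proof* By (25), $|J-\widehat J|\le C_\Lambda MF\varepsilon$ on $\Theta$. Combine this with $\widehat J(\widehat\theta_*)\le\widehat J(\theta_*)$. □

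*Remark 2* The first estimate needs no convexity. The square in the second costs little, since replacing $\varepsilon$ by $\varepsilon^2$ changes the dimension bound by a constant factor. Both states have norm at most $\Lambda\,\mathrm{Pe}\,F$, so all constants can be bounded before the reduced problem is solved.

## 5 Examples

The two examples are analytic and show that the estimates are sharp. We take $K=I$, and constants may now depend on $\Omega$. The velocities are smooth, compactly supported and bounded by one. They depend on the parameters, and their derivatives are not bounded uniformly.

### 5.1 An array of vortices

**Theorem 3** *Let $\Omega$ be nonempty, bounded and open with $|\Omega|\le1$. For all $\mathrm{Pe}\ge1$ and $n\ge k\ge1$ there are a velocity satisfying (2) and a system (6) with $\mathcal C=\mathcal B^*$ and $\|\mathcal B\|_{HS}=1$ such that*
$$\sigma_{n+1}\ge c\,\mathrm{Pe}\;n^{-1-2/d}\exp\Big(-C\,\frac{n^{1+1/d}}{k\,\mathrm{Pe}}\Big).$$

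*Proof* We begin without diffusion, perturb to a small diffusivity $\nu_0$, and reach $\nu$ by analytic continuation.

*The flow.* Place $n$ disjoint closed balls with centers $x_j$ and radius $2r$ in $\Omega$, where $r=cn^{-1/d}$. Split them into $k$ groups of at most $q=\lceil n/k\rceil$ balls. With a small constant $c_0$, put
$$\tau=\max\{4\pi rq,\ c_0r^2/\nu\},\qquad\nu_0=c_0r^2/\tau.$$
Then
$$1\le\nu/\nu_0\le1+Cn^{1+1/d}/(k\,\mathrm{Pe}).\tag{26}$$
Within each group, assign distinct angular velocities $\omega_j$ from $\{2\pi l/\tau:1\le l\le q\}$. In ball $j$, with $\xi=x-x_j$, set
$$V=\omega_j\,\chi(|\xi|/r)\,(-\xi_2,\xi_1,0,\dots,0).$$
Here $0\le\chi\le1$ is smooth, equals one on $[0,1]$, and vanishes near $[2,\infty)$. Set $V=0$ elsewhere. Then $\nabla\cdot V=0$ and $|V|\le1$.

Fix a nonzero smooth radial function $\psi$ supported in the unit ball. Let $\varphi_j^1,\varphi_j^2$ be the $L^2$-normalized functions $\psi(\xi/r)\xi_1$ and $\psi(\xi/r)\xi_2$. Their span $E$ has dimension $2n$, and $\|\Delta\varphi\|\le Cr^{-2}\|\varphi\|$ on $E$. The operator $A_0=V\cdot\nabla$ generates on each pair a rotation with frequency $\omega_j$. Let column $i$ of $\mathcal B$ be $n^{-1/2}\sum\varphi_j^1$, summed over group $i$.

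*Small diffusivity.* For $\operatorname{Re}\zeta>0$ or $\zeta=0$, let $A_\zeta=-\zeta\Delta+V\cdot\nabla$. On the time interval $(0,\tau)$ define
$$\mathcal R_\zeta u=\int_0^\tau e^{-tA_\zeta}\mathcal Bu(t)\,dt,\qquad(\mathcal O_\zeta g)(t)=\mathcal B^*e^{-tA_\zeta}g,\qquad H_\zeta=\mathcal O_\zeta\mathcal R_\zeta.$$
By orthogonality of the trigonometric functions, both $\mathcal R_0\mathcal R_0^*$ and $\mathcal O_0^*\mathcal O_0$ equal $\tau/(2n)$ times the projection onto $E$. Hence $H_0$ has $2n$ nonzero singular values, all equal to $\tau/(2n)$.

Duhamel's formula gives
$$(\mathcal R_{\nu_0}-\mathcal R_0)u=\nu_0\int_0^\tau e^{-sA_{\nu_0}}\Delta\Big[\int_s^\tau e^{-(t-s)A_0}\mathcal Bu(t)\,dt\Big]ds.$$
The bracket lies in $E$ and has norm at most $\|\mathcal R_0\|\|u\|$. For small $c_0$ we get $\|\mathcal R_{\nu_0}-\mathcal R_0\|\le\|\mathcal R_0\|/5$. Reversing $V$ gives the same bound for $\mathcal O_{\nu_0}^*$. Therefore $\|H_{\nu_0}-H_0\|\le\|H_0\|/2$.

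*Continuation.* Let $M(\zeta)$ be the $2n\times2n$ matrix of $(2n/\tau)H_\zeta$ with respect to the left and right singular vectors of $H_0$. Then $\|M(\nu_0)-I\|\le1/2$, so $|\det M(\nu_0)|\ge4^{-n}$.

For $\operatorname{Re}\zeta>0$ the forms of $A_\zeta$ are closed and sectorial, have the common domain $X$, and depend affinely on $\zeta$. Hence $e^{-tA_\zeta}$ is holomorphic in $\zeta$ [10, Chaps. VII and IX]. These semigroups are contractions, so the nuclear norm of $H_\zeta$ is at most
$$\|\mathcal O_\zeta\|_{HS}\|\mathcal R_\zeta\|_{HS}\le\tau.$$
Thus the singular values of $M(\zeta)$ sum to at most $2n$, and $|\det M(\zeta)|\le1$.

Lemma 5 in the Appendix provides $\nu'\in[\nu,2\nu]$ with $|\det M(\nu')|\ge e^{-Cn\nu/\nu_0}$. The product of the $n$ largest singular values of $M(\nu')$ is at most $2^n$. Hence $s_{n+1}(M(\nu'))\ge\frac12e^{-C\nu/\nu_0}$. Since $H_{\nu'}$ is a compression of the Hankel operator, the system with generator $-A_{\nu'}$ has
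$$\sigma_{n+1}\ge\frac\tau{4n}e^{-C\nu/\nu_0}.$$

Finally, multiply $A_{\nu'}$ by $\nu/\nu'\le1$. This produces the diffusivity $\nu$, preserves (2), and does not decrease the Hankel singular values. The assertion follows from $\tau\ge c_0r^2\mathrm{Pe}$ and (26). □

**Corollary 3** *Fix $\Omega$ and let $\mathrm{Pe}$ be sufficiently large. Suppose that $\varepsilon\le\mathrm{Pe}^{-2(d+1)}$ and $kL^{d+2}\le\mathrm{Pe}^d$, where $L=\log(\mathrm{Pe}/\varepsilon)$. Consider all systems (6) with velocities satisfying (2), $k$ inputs and outputs, and $\|\mathcal B\|_{HS},\|\mathcal C\|_{HS}\le1$. The worst case minimal order of a stable linear model with error $\varepsilon$ is comparable to $(k\,\mathrm{Pe}\,L)^{d/(d+1)}$. Balanced truncation attains this order up to a constant factor.*

*Proof* The hypothesis gives $kL^2\le(k\,\mathrm{Pe}\,L)^{d/(d+1)}\le\mathrm{Pe}^d$, so (13) is the upper bound. Take $n=\lfloor c'(k\,\mathrm{Pe}\,L)^{d/(d+1)}\rfloor$ with $c'$ small. For large $\mathrm{Pe}$ we have $n\ge k$, and Theorem 3 gives
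$$\sigma_{n+1}\ge c\,\mathrm{Pe}^{-d-1}e^{-L/8}\ge c\,\varepsilon^{3/4}>\varepsilon.\qquad\square$$

### 5.2 A localized control and a bundle of jets

In the second example, the optimization variable is a source in $B_\rho$. Thin jets pass through the ball, separate, and then wind through the domain. Pulses released into different jets, or at sufficiently different times, remain distinguishable.

**Theorem 4** *Let $\Omega$ be bounded and open with $|\Omega|\le1$ and $0\in\Omega$. There are $c,C>0$ such that, whenever $C/\mathrm{Pe}\le\rho\le c$, some velocity satisfying (2) has the following property. Let $Z\subset L^2(\Omega\setminus B_{3\rho})$ be a subspace and $\varepsilon\le c\,\mathrm{Pe}^{-(d+2)/2}$. If the solutions of (1) satisfy*
$$\int_0^\infty\operatorname{dist}\big(y(t)|_{\Omega\setminus B_{3\rho}},Z\big)^2dt\le\varepsilon^2\|f\|_{L^2(0,\infty;L^2)}^2\tag{27}$$
*for all sources supported in $B_\rho$, then*
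$$\dim Z\ge c\,\mathrm{Pe}^{d/2}\rho^{\frac{d(d-1)}{2(d+1)}}.$$

*Proof* *The flow.* Put $W=\rho^{1/(d+1)}$, and take $T=c_1W^{1-d}=c_1W^2/\rho$ and the map $\Phi$ from Lemma 6 in the Appendix. For small $\rho$, both $W/\rho$ and $T/W$ are large. Set
$$\eta=\sqrt{\nu/\rho},\qquad\delta=D\eta,\qquad g(s)=W\tanh(s/W).$$
The constant $D$ is chosen below. Afterwards we require $\rho\,\mathrm{Pe}$ to be so large that $\delta$ is small.

Choose $k\ge c\delta^{1-d}$ points $\zeta_j\in\mathbb R^{d-1}$ with $|\zeta_j|\le1/2$ and mutual distances at least $4\delta$. The maps
$$\Phi_j(s,z)=\Phi(s,\ z+\zeta_jg(s))$$
preserve volume. They and their inverses have first derivatives bounded by $C$ and second derivatives bounded by $C/W$. Define a tube and its core by
$$U=\{\rho/8<s<3T,\ |z|<2\delta g(s)\},\qquad U_0=\{\rho/4<s<2T,\ |z|<\delta g(s)\}.$$
The sets $\Phi_j(U)$ are pairwise disjoint.

Let $\chi=\chi_1(s)\chi_2(z/(\delta g(s)))$ be a smooth cutoff that has compact support in $U$ and equals one on $U_0$. We take $\chi_2$ fixed and $|\chi_1'(s)|\le C/s$. The function $\psi=z_1\chi$ then has bounded gradient, uniformly for $\delta\le1$.

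On $\Phi_j(U)$, let $V$ be the push-forward of $v(\partial_{z_1}\psi,-\partial_s\psi,0,\dots,0)$, and set $V=0$ elsewhere. This field is smooth and divergence free. It satisfies $|V|\le1$ for a constant $v\in(0,1]$ independent of $D$. In the coordinates of each core it equals $(v,0)$.

*Concentration of a pulse.* Equation (1) is the forward equation of the diffusion $dx_t=V(x_t)dt+\sqrt{2\nu}\,dw_t$, killed at $\partial\Omega$, where $w_t$ is Brownian motion. Start it within distance $\nu$ of $\Phi_j(\rho/2,0)$. Consider
$$Y_t=\Phi_j^{-1}(x_t)-(\rho/2+vt,\,0),$$
stopped when the particle leaves the core or when $t=T/v$.

By Itô's formula, $Y_t$ is the sum of an initial value of size $C\nu$, a martingale with quadratic variation at most $C\nu t$, and a drift of size at most $C\nu t/W$. Since $\nu T\le W^2$, the drift is at most $C\sqrt{\nu t}$. Doob's inequality gives
$$\mathbb P\Big(\sup_{t'\le t}|Y_{t'}|\ge R\Big)\le\frac{C\nu t}{R^2},\qquad t\ge\nu,$$
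with $C$ independent of $D$. Apply this with $(t,R)=(2^l\rho,\,D_0\eta2^{l-1}\rho)$ for $l\ge0$, and with $(t,R)=(T/v,\,D_0\eta W)$. The probabilities sum to at most $C/D_0^2$. Hence, for a large constant $D_0\ge1$, with probability at least $3/4$,
$$|Y_t|\le D_0\eta\min\{\rho+t,\,W\}\qquad\text{for all }t\le T/v.\tag{28}$$

On this event, and for small $\eta$, the coordinate $s$ lies between $\frac34(\rho/2+vt)$ and $\frac54(\rho/2+vt)$. In particular $g(s)\ge c\min\{\rho+t,W\}$. We now fix $D\ge2D_0$ so large that (28) implies $|z|<\delta g(s)$. On the event (28), the particle then stays in the core until time $T/v$.

*Counting independent states.* Let $f_j$ be the uniform probability density on the product of $(0,\nu)$ and the ball of radius $\nu$ about $\Phi_j(\rho/2,0)$. It is supported in $B_\rho$, and $\|f_j\|_{L^2(0,\infty;L^2)}^2\le C\nu^{-d-1}$. The corresponding state $y_j$ is nonnegative and has mass at most one.

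Choose at least $cT/(\delta W)$ times $t_i\in[T/(2v),\,T/v-\nu]$ with spacing $4\delta W/v$. The sets
$$E_{ij}=\Phi_j\big(U\cap\{|s-\rho/2-vt_i|<2\delta W\}\big)$$
are pairwise disjoint. They lie outside $B_{3\rho}$, because $s>W$ on them and $\Phi$ is injective and equals the identity for $|s|<W$. By (28) and $\nu\le\eta W$, the state $y_j(t)$ has mass at least $3/4$ in $E_{ij}$ for every $t\in[t_i,t_i+\nu]$.

By (27), there are a time in this interval and an element $z_{ij}\in Z$ whose distance from the exterior state at that time is at most $C\varepsilon\nu^{-(d+2)/2}\le1/4$. The same bound holds in $L^1$, since $|\Omega|\le1$. Thus the vector
$$\Big(\int_{E_{i'j'}}z_{ij}\Big)_{i',j'}$$
is within $3/4$, in the $\ell^1$ norm, of the unit vector with index $(i,j)$. The matrix with these columns is invertible, so the $z_{ij}$ are linearly independent. Their number is at least
$$c\,\delta^{-d}\,\frac TW\ge c\,(\rho\,\mathrm{Pe})^{d/2}\rho^{-d/(d+1)}=c\,n_*.\qquad\square$$

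The restriction of $\widehat X$ to $\Omega\setminus B_{3\rho}$ has dimension at most $\dim Z$, and (25) implies (27) with tolerance $C\varepsilon$. Hence, in the range of $\rho$ covered by Theorem 4, Theorems 2 and 4 differ by at most a constant times $\log^{d+1}\mathrm{Pe}$ whenever $\varepsilon=\mathrm{Pe}^{-p}$ with fixed $p>(d+2)/2$ and $\mathrm{Pe}$ is large.

## 6 Conclusions

For steady incompressible advection with Dirichlet conditions, we have determined the worst case dimension of a reduced exterior space up to a logarithmic factor, at polynomially small tolerances. Localization of the optimization variables does reduce this dimension, as expected in [1]. Relative to $\mathrm{Pe}^{d/2}$, however, the guaranteed gain is only $\rho^{1/3}$ in two dimensions and $\rho^{3/4}$ in three. With $k$ inputs, rapid decay of the Hankel singular values begins at $(k\,\mathrm{Pe})^{d/(d+1)}$ in the worst case, and balanced truncation has the optimal worst case order in the range of Corollary 3.

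Some questions remain. We do not claim that the logarithmic factor in Theorem 2 is sharp. Theorem 4 concerns linear spaces that reproduce the exterior state, so it does not exclude smaller models for objectives that observe only $B_\rho$. Smaller models may also exist for a fixed smooth velocity.

## Appendix

**Lemma 5** *Let $F$ be holomorphic with $|F|\le1$ in the right half plane. Let $0<\nu_0\le\nu$ and $F(\nu_0)\ne0$. There is $\nu'\in[\nu,2\nu]$ with*
$$\log\frac1{|F(\nu')|}\le C\,\frac\nu{\nu_0}\log\frac1{|F(\nu_0)|},$$
*where $C$ is an absolute constant.*

*Proof* Factoring out the Blaschke product of the zeros $w$ of $F$ gives
$$-\log|F(x)|=h(x)+\sum_wG(x,w),\qquad G(x,w)=\log\Big|\frac{x+\bar w}{x-w}\Big|,$$
with $h$ nonnegative and harmonic. Harnack's inequality gives $h(x)\le(x/\nu_0)h(\nu_0)$ for real $x\ge\nu_0$. Since $|x+\bar w|^2-|x-w|^2=4x\operatorname{Re}w$,
$$\frac{2x\operatorname{Re}w}{|x+\bar w|^2}\le G(x,w)\le\frac{2x\operatorname{Re}w}{|x-w|^2}.\tag{29}$$
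We claim that
$$\frac1\nu\int_\nu^{2\nu}G(x,w)\,dx\le C\,\frac{\nu\operatorname{Re}w}{|\nu+\bar w|^2}\le C\,\frac\nu{\nu_0}G(\nu_0,w).$$
If $w$ has distance at least $\nu/2$ from $[\nu,2\nu]$, the first inequality follows from (29). Otherwise the mean is bounded, because the logarithm is integrable, and the middle expression is bounded below. The second inequality follows from (29) and $|\nu_0+\bar w|\le|\nu+\bar w|$.

Summing over the zeros bounds the mean of $-\log|F|$ on $[\nu,2\nu]$, which proves the lemma. □

**Lemma 6** *Let $\Omega$ be open with $0\in\Omega$. There is $c_1\in(0,1]$ such that the following holds for all small $W>0$ and $T=c_1W^{1-d}$. There is a smooth volume preserving embedding*
$$\Phi:(-W,4T)\times\{z\in\mathbb R^{d-1}:|z|<4W\}\to\Omega$$
*that is the identity for $|s|<W$ and satisfies $|D\Phi|+|(D\Phi)^{-1}|\le C$ and $|D^2\Phi|\le C/W$.*

*Proof* We first construct the map at unit scale. Take a path in the lattice $M\mathbb Z^d$ that runs from $-Me_1$ through $0$ to $Me_1$ and continues row by row through all lattice points of $[0,MN]^d$. Round all corners within distance $M/4$, using one fixed smooth shape scaled by $M$. This gives a curve $\Gamma$ of length at least $cMN^d$, parametrized by arc length with $\Gamma(0)=0$.

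Let $n_1(s),\dots,n_{d-1}(s)$ be the parallel normal frame that equals $e_2,\dots,e_d$ at $s=0$, and put
$$\Phi_0(s,z)=\Gamma(s)+\sum_iz_in_i(s).$$
The curve has only finitely many local shapes. Hence, for a fixed large $M$ independent of $N$, the map $\Phi_0$ is injective for $|z|<16$, its Jacobian $j(s,z)$ lies in $[1/2,2]$, and its derivatives up to order three are bounded. It is the identity for $|s|<1$.

The change of variables that replaces $z_1$ by $\int_0^{z_1}j(s,\zeta,z_2,\dots,z_{d-1})\,d\zeta$ also has Jacobian $j$. It and its inverse have bounded first and second derivatives, and its image contains $\{|z|<4\}$. Composing $\Phi_0$ with this inverse gives a volume preserving embedding.

Finally, rescale both variables and values by $W$, and choose $N=\lfloor c/W\rfloor$ with $c$ so small that the image lies in $\Omega$. The length of the rescaled curve is at least a constant times $W^{1-d}$. □
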